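# The Sample Cost of Redundant Experts: An Output Threshold for Convex Learning-to-Defer Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-to-defer (L2D) system chooses between its own prediction and those of $J$ experts. Several surrogate losses are known to degrade when redundant experts are added, and each diagnosis has led to a new loss. We determine what any convex loss can achieve. Suppose the loss has $d$ outputs, routing is deterministic, and the experts show at most $r$ correctness patterns at each input. If $d<r$, empirical surrogate minimization over a well-specified class of $N$ models needs $\Omega(J\log N/\log d)$ samples in the worst case, and this is tight for $d\ge J^2$. Minimizing the deferral loss itself needs only $O(\log N)$ samples. For unrestricted pools, removing the dependence on $J$ therefore takes exponentially many outputs. With $K$ classes, the dependence disappears at $d=2r+J+K$, so the number of patterns is a threshold. Finally, we add Reed–Solomon checksum heads to the decoupled surrogate of Montreuil et al. (2026). The resulting loss is consistent for every distribution and can be evaluated and decoded in time polynomial in $K$, $J$ and $r$. On $r$-pattern pools, its sample complexity and its calibration constant at fixed total weight are both independent of $J$.

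## 1 Introduction

Learning-to-defer lets a classifier pass an input to an expert (Madras et al., 2018; Mozannar and Sontag, 2020). Adding an expert cannot make the Bayes-optimal system worse, and adding a copy of an expert changes nothing. Trained systems behave differently: their accuracy can fall steadily as the pool grows (Liu et al., 2026; Montreuil et al., 2026).

Montreuil et al. (2026) trace such failures to the targets and gradients of five augmented-action surrogates. They propose a decoupled surrogate, with one softmax head for the classes and one sigmoid head per expert. For total expert weight $\lambda$, its calibration constant is $\max\{\sqrt2,\sqrt{2J/\lambda}\}$. This is independent of $J$ only when $\lambda$ grows linearly in $J$. As the authors observe, the constant does not control the surrogate excess that training attains. It thus remains open whether any surrogate keeps the *amount of data* independent of the size of the pool.

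We answer this for all convex surrogates with deterministic routing. We measure the error of the empirical minimizer, which does not change when a loss is rescaled or reparameterized. The answer depends on the number $d$ of model outputs and on the number $r$ of patterns of expert correctness that can occur at one input. For $K\le J$ classes and $d\ge J^2$, the best surrogate needs

$$
n\asymp\frac{J}{\log d}\,\log N\quad\text{if }d<r,
\qquad\qquad
n\asymp\log N\quad\text{if }d\ge 2r+J+K
$$

samples to reach a small fixed error on well-specified classes of $N$ models.

**Contributions.**

- We prove the lower bound for every convex loss and every deterministic decoder, without assuming smoothness, boundedness, symmetry or separability (Theorem 5). For losses that are affine in the correctness indicators, including the decoupled surrogate at every weight, the bound improves to $\Omega(J\log N)$ (Corollary 6).
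- We give calibrated convex surrogates that match the bounds on both sides of the threshold (Proposition 7).
- We construct a checksum surrogate that keeps the class and expert gradients of the decoupled surrogate and has $J$-independent guarantees on redundant pools. It has polynomial size for nested experts, for copies of a fixed panel, and for deterministic model experts (Theorem 9).

## 2 Related Work

**Surrogate design and underfitting.** Consistent L2D losses include additive cross-entropy (Mozannar and Sontag, 2020), one-vs-all (OvA; Verma et al., 2023), asymmetric softmax (A-SM; Cao et al., 2023), and the families of Mao et al. (2024, 2025). Liu et al. (2026) attribute multi-expert underfitting to the summed expert reward and propose the nonconvex loss PiCCE. That paper and Montreuil et al. (2026) are closest to ours. Both analyze particular losses, through population targets or local geometry, and neither gives a sample-complexity lower bound.

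**Limits of convex surrogates.** The convex calibration dimension counts the outputs needed for consistency (Ramaswamy and Agarwal, 2016). It can be exponential for other targets (M. Zhang, 2026), but it is at most $K+J$ for L2D. We count the outputs needed for statistical efficiency. Osokin et al. (2017) point out that calibration functions need a normalization, and obtain one from upper bounds for stochastic gradient descent. Frongillo and Waggoner (2021) bound the exponent in regret transfer. Ben-David et al. (2012) exhibit failures of all convex classification losses under misspecification, whereas our classes are well specified. Cao et al. (2025) show that a randomized link removes the number of actions from the transfer constant of their losses. We know of no earlier sample lower bound in $J$ that covers all convex deferral surrogates.

**Tools.** Least favourable laws on $d+1$ points go back to Bohnenblust, Karlin and Shapley (1950); see also Grünwald and Dawid (2004). Our halving argument resembles the logarithmic bounds for approximately convex functions (Cholewa, 1984). The upper bounds use the exponential-moment method of T. Zhang (2006), label blocks as in Tsoumakas and Vlahavas (2007), and exponential families on cyclic polytopes (Rauh et al., 2009). Predicting compressed labels appears in Hsu et al. (2009) and Medini et al. (2019). We compress the law of the whole correctness vector, whose mean need not be sparse. Our decoder combines standard ideas from sparse recovery (Cormode and Muthukrishnan, 2005; Berinde et al., 2008; Ngo et al., 2012).

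## 3 Preliminaries

**Multi-expert learning to defer.** Let $(X,Y,\mathbf M)$ be distributed on $\mathcal X\times[K]\times[K]^J$, where $\mathcal X$ is infinite, $K\ge2$ and $J\ge4$. The *correctness pattern* is
$$T=(\mathbf 1\{M_j=Y\})_{j\in[J]}\in\{0,1\}^J.$$
Predicting class $y$ has utility $\eta_y(x)=\Pr(Y=y\mid X=x)$. Deferring to expert $j$ has utility $\alpha_j(x)=\mathbb E[T_j\mid X=x]$. The *regret* of an action at $x$ is the largest of these $K+J$ utilities minus its own. A *plug-in rule* picks an action with the largest estimated utility. Its regret is at most twice the largest estimation error.

**Definition 1 (Pattern count).** A distribution is *$r$-pattern* if, for almost every $x$, the law of $T$ given $X=x$ has at most $r$ atoms.

The atoms may vary with $x$ and are unknown to the learner. Every distribution is $2^J$-pattern. Copies of a panel of $J_0$ experts give $r\le2^{J_0}$. Experts with nested correctness events give $r\le J+1$. Experts that are fixed functions of $x$ give $r\le K$. These three cases cover the Fashion-MNIST, CIFAR-10 and Covertype pools of Montreuil et al. (2026).

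**Definition 2 (Convex surrogate).** A *convex surrogate with $d$ outputs* consists of a nonempty convex set $S\subseteq\mathbb R^d$, a loss $\Phi:S\times[K]\times[K]^J\to[0,\infty)$ that is convex in its first argument, and a decoder $\psi$ from $S$ to the $K+J$ actions. It is *calibrated* if, under each law of $(Y,\mathbf M)$, every score with sufficiently small excess loss decodes to an action with zero regret.

For a score map $f:\mathcal X\to S$, let $\rho_f(x)$ be the regret of $\psi(f(x))$. Then $\mathbb E\rho_f(X)$ is the excess deferral risk. The surrogate excess is
$$
\Delta_\Phi(f)=\mathbb E\Big[\mathbb E[\Phi(f(X);Y,\mathbf M)\mid X]-\inf_{s\in S}\mathbb E[\Phi(s;Y,\mathbf M)\mid X]\Big].
$$

**Learning from a sample.** Given $n\ge1$ independent observations and a finite class $\mathcal F$, let $\hat f$ be a minimizer of the empirical surrogate loss over $\mathcal F$. Surrogate infima need not be attained, so we define well-specification through a limit.

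**Definition 3 (Worst-case regret).** For $N\ge2$,
$$
\mathfrak R_{n,N,r}(\Phi)=\lim_{\xi\downarrow0}\ \sup\ \mathbb E\big[\rho_{\hat f}(X)^2\big].
$$
The supremum is over $r$-pattern distributions, classes with $|\mathcal F|\le N$ and $\min_{f\in\mathcal F}\Delta_\Phi(f)\le\xi$, and rules for breaking empirical ties. The expectation is over the sample and a fresh input.

Since $\mathbb E\rho^2\le\mathbb E\rho\le(\mathbb E\rho^2)^{1/2}$, bounds on $\mathfrak R$ give bounds on the excess deferral risk in both directions. Logarithms are natural unless a base is shown.

## 4 The Output Threshold

**Theorem 4 (Optimal rate with $d$ outputs).** *Let $K\le J$, $d\ge J^2$ and $1\le r\le2^J$. Up to universal constant factors, the infimum over convex surrogates with $d$ outputs is*
$$
\inf_\Phi\mathfrak R_{n,N,r}(\Phi)\asymp
\begin{cases}
\min\Big\{1,\ \dfrac{J}{\log d}\cdot\dfrac{\log N}{n}\Big\},& d<r,\\[10pt]
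\min\Big\{1,\ \dfrac{\log N}{n}\Big\},& d\ge2r+J+K.
\end{cases}
$$
*Both rates are attained by calibrated surrogates that do not depend on $n$ or $N$.*

We state the lower and upper bounds separately. Their proofs are in Appendices A and B.

### 4.1 Why Every Convex Surrogate Pays Below the Threshold

**Theorem 5 (Lower bound).** *Fix $n\ge1$, $N\ge2$ and a convex surrogate with $1\le d<2^J$ outputs. Put $b=\lceil\log_2(d+1)\rceil$. There is a $(d+1)$-pattern distribution with the following property. For every $\xi>0$, some class with $|\mathcal F|\le N$ and $\min_{\mathcal F}\Delta_\Phi\le\xi$ makes every empirical minimizer satisfy*
$$
\Pr\Big(\rho_{\hat f}(X)\ge\frac14\Big)\ \ge\ 2^{-10}\min\Big\{1,\ \frac{J\lfloor\log_2N\rfloor}{b\,n}\Big\}.
$$
*If the surrogate is calibrated, the class also contains a Bayes-optimal policy.*

In the calibrated case, Hoeffding's inequality shows that minimizing the empirical deferral loss over the same class gives expected excess risk $O(\sqrt{\log N/n})$. The dependence on $J$ therefore comes from the surrogate. It is present even for a choice between two models.

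The proof compares two quantities with the minimax value $V$ of the loss on patterns in which most experts are correct.

1. Repeatedly disable whichever expert the minimax score selects. This can be done about $J/4$ times, so some large routing error costs only $O(V/J)$ in surrogate loss.
2. By Helly's theorem, $d+1$ patterns already force the value $V$. Halving this set $b$ times reduces the value to zero. Hence, under some law, a fixed alternative score beats the population optimum by $V/b$ with constant probability.

One observation of the second kind outweighs about $J/b$ observations of the first kind. The scale $V$ cancels.

**Scope.** Convexity can be replaced by the absence of spurious stationary points, for continuously differentiable losses on a compact convex domain (Appendix A.4). Deterministic routing is needed: sampling an action from the softmax turns the linear loss of Mao et al. (2025) into the deferral loss itself. Randomized routing does not help to *estimate* $(\eta,\alpha)$, however. Applied to the plug-in decoder, Theorem 5 gives the same lower bound on the probability that some estimated utility is wrong by at least $1/8$.

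### 4.2 Existing Surrogates Pay the Full Factor

Call a surrogate *additive* if, for each $s$ and $y$, its loss is an affine function of the correctness pattern.

**Corollary 6 (Additive surrogates).** *For an additive convex surrogate with any number of outputs, the conclusion of Theorem 5 holds with $b=1$ and a $(J+1)$-pattern distribution.*

Additive cross-entropy, OvA and the decoupled surrogate are additive and convex in their logits. A-SM and the linear loss of Mao et al. (2025) are additive and convex in their probability outputs. This suffices, because the empirical minimizer does not depend on how scores are parameterized. For the decoupled surrogate, Appendix A.5 exhibits the failure in a one-parameter logistic model, for every $\lambda$.

### 4.3 Two Matching Surrogates

Both constructions use a softmax class head with log loss, and decode by the plug-in rule.

The *block surrogate* splits the experts into $\lceil J/\beta\rceil$ blocks of size at most $\beta$. Each block has a softmax head, trained by unit-weight log loss on the block's correctness pattern. Utilities are estimated by the marginals of these heads.

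The *moment surrogate* encodes a pattern as the integer $z(t)=\sum_j2^{j-1}t_j$. Its expert loss is $-\log Q_{u,v}(T)$, where
$$
Q_{u,v}(t)\ \propto\ \exp\Big(\sum_{j=1}^Ju_jt_j+\sum_{i=1}^{2r}v_i\,z(t)^i\Big),\qquad t\in\{0,1\}^J.
$$
Utilities are estimated by the marginals of $Q_{u,v}$.

**Proposition 7 (Upper bounds).** *Both surrogates are convex and calibrated.*

*(a) The block surrogate has at most $K+\lceil J/\beta\rceil2^\beta$ outputs, and $\mathfrak R_{n,N,r}\le8(1+\lceil J/\beta\rceil)\log N/n$ for every $r$.*

*(b) The moment surrogate has $K+J+2r$ outputs, and $\mathfrak R_{n,N,r}\le16\log N/n$.*

**Synthesis.** Up to parameterization, the block surrogate with $\beta=1$ is the decoupled surrogate with $\lambda=J$. For $r\ge J+1$, that loss is therefore rate-optimal among additive convex surrogates. Any improvement within convex surrogates must use the joint correctness of the experts. The table lists sample sizes at a small fixed error.

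| Surrogate | Outputs | Pools | Samples per $\log N$ |
|---|---|---|---|
| Any additive convex | any | $r\ge J+1$ | $\Omega(J)$ |
| Any convex | $d$ | $r>d$ | $\Omega(J/\log(d+1))$ |
| Block | $J^2\le d<2^J$ | all | $O(J/\log d)$ |
| Moment | $K+J+2r$ | $r$-pattern | $O(1)$ |
| Checksum (Section 5) | $K+O(r^2J^2)$ | $r$-pattern | $O(1)$ |

## 5 The Checksum Surrogate

The normalizer of the moment surrogate has $2^J$ terms. We now obtain the same rate from ordinary softmax heads of polynomial size.

### 5.1 Formulation and Prediction

Fix a prime $q$ with $8rJ<q\le16rJ$. For $g\in\mathbb F_q$, define the checksum
$$
\pi_g(t)=t_1+t_2g+\dots+t_Jg^{J-1}\in\mathbb F_q .
$$
Two distinct patterns have the same checksum for fewer than $J$ values of $g$.

**Definition 8 (Checksum surrogate).** The model has a class softmax $p$, expert sigmoids $u_1,\dots,u_J$, and a softmax $c_g$ over $\mathbb F_q$ for each $g\in\mathbb F_q$. The loss is
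$$
\Phi^{\rm chk}=-\log p_y-\frac1J\sum_{j=1}^J\big(t_j\log u_j+(1-t_j)\log(1-u_j)\big)-\frac1q\sum_{g\in\mathbb F_q}\log c_g(\pi_g(t)).
$$

The first two terms form the decoupled surrogate with $\lambda=1$. For a signed measure $\nu$ on patterns, let $\nu_g$ be its image under $\pi_g$, and put
$$\operatorname{dist}(c,\nu)=\frac1q\sum_g\|c_g-\nu_g\|_1.$$
To *truncate* a nonnegative vector is to keep its $r$ largest entries and set the others to zero. Ties are broken by a fixed rule. Prediction has three steps.

1. Truncate each $c_g$ to $c'_g$. Let $\mu(t)=\operatorname{median}_g\,c'_g(\pi_g(t))$, and truncate $\mu$ to $\hat P$.
2. Put $\hat\alpha_j=\sum_t\hat P(t)t_j$ and $\gamma=\frac43\operatorname{dist}(c,\hat P)$. Let $\tilde u_j$ be the point of $[\hat\alpha_j-\gamma,\hat\alpha_j+\gamma]$ nearest to $u_j$.
3. Apply the plug-in rule to $(p,\tilde u)$.

The first step reconstructs the pattern law. The second overrides a sigmoid only when it conflicts with this reconstruction by more than the measured lack of fit.

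### 5.2 Gradient Structure

The loss is convex in the logits, and its logit Hessian is block diagonal across heads. The class and expert logits have exactly the gradients of the decoupled surrogate. In particular, every correct expert is reinforced, and no expert term enters the class-logit gradient. The three terms contribute at most $2$, $1$ and $2$ to the $\ell_1$ norm of the logit gradient. That norm is thus at most $5$ for every pool and every sample.

### 5.3 Consistency and Surrogate-Regret Transfer

Let $\tau_r(x)$ be the conditional probability, given $X=x$, that $T$ lies outside its $r$ most likely values.

**Theorem 9 (Guarantees for the checksum surrogate).** *The loss and decoder can be computed with a number of operations polynomial in $K$, $J$ and $r$. For every distribution and score map $f$, with $\Delta=\Delta_{\Phi^{\rm chk}}(f)$,*
$$
\mathbb E\rho_f(X)\le\min\Big\{\max\{4,\sqrt{2J}\}\sqrt\Delta,\ \ 111\sqrt\Delta+80\,\mathbb E\tau_r(X)\Big\}.
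$$
*Moreover, $\mathfrak R_{n,N,r}(\Phi^{\rm chk})\le C\log N/n$ for a universal constant $C$.*

The first bound gives Bayes consistency on every distribution. For $J\ge8$, it has the constant of the decoupled surrogate at $\lambda=1$. On $r$-pattern pools $\tau_r=0$, so the second bound has an absolute constant, although the total weight of the loss is fixed. The proof is in Appendix C.

## 6 Conclusion

For convex surrogates with deterministic routing, the worst-case cost of a large expert pool is governed by the number of outputs. With fewer outputs than correctness patterns, no choice of loss or weights saves more than a logarithmic factor over $J$. With about twice as many outputs as patterns, the cost disappears. Checksum heads achieve this in polynomial time for the nested, duplicated and model-based pools of earlier experiments.

## Appendix A. The Lower Bounds

### A.1 Least Favourable Pattern Laws

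We identify a law $P$ on $\{0,1\}^J$ with the following law of $(Y,\mathbf M)$. Draw $T\sim P$ and, independently, $Y$ uniform on $\{1,2\}$. Set $M_j=Y$ if $T_j=1$, and $M_j=3-Y$ otherwise. Every class then has utility at most $1/2$, and expert $j$ has utility $\mathbb E_PT_j$.

Write the loss on the outcome with label $y\in\{1,2\}$ and pattern $t$ as
$$
\phi_t+\ell_t(s)+(-1)^y\,o_t(s).\tag{1}
$$
Here $\phi_t+\ell_t(s)$ is the average over the two labels, and the constant $\phi_t$ is chosen so that $\inf_S\ell_t=0$. Each $\ell_t$ is convex. The conditional risk under $P$ equals $\mathbb E_P\ell_T(s)$ plus a constant. For a nonempty set $U$ of patterns, define
$$
V(U)=\inf_{s\in S}\max_{t\in U}\ell_t(s).
$$
This is finite, nonnegative, monotone in $U$, and zero on singletons.

**Lemma 10.** *For every nonempty $U$ there are an action $a_U$ and a law $P_U$ on at most $d+1$ patterns of $U$ such that $\inf_s\mathbb E_{P_U}\ell_T(s)=V(U)$ and the following holds. For every $\xi>0$, some $s_U\in S$ satisfies $\psi(s_U)=a_U$ and*
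$$
\ell_t(s_U)\le V(U)+\xi\ \ (t\in U),\qquad
\ell_t(s_U)\ge V(U)-\xi\ \ (t\in\operatorname{supp}P_U).\tag{2}
$$
*In particular, $s_U$ has conditional surrogate excess at most $\xi$ under $P_U$.*

**Proof.** The finitely many convex sets $\{s\in S:\ell_t(s)<V(U)\}$, $t\in U$, have empty intersection. By Helly's theorem, so do those indexed by some $U'\subseteq U$ with $|U'|\le d+1$. Hence the convex set
$$
\{v\in\mathbb R^{U'}:\ \text{for some }s\in S,\ v_t\ge\ell_t(s)\text{ for all }t\in U'\}
$$
is disjoint from the open orthant $\{v:v_t<V(U)\text{ for all }t\}$. A nonzero separating functional that is bounded above on this orthant has nonnegative coefficients. Normalize it to a law $P_U$. Then $\mathbb E_{P_U}\ell_T(s)\ge V(U)$ for all $s$. The infimum equals $V(U)$ because an average is at most a maximum.

Now take scores $s^i$ with $\max_{t\in U}\ell_t(s^i)\to V(U)$. Pass to a subsequence on which $\psi(s^i)$ is a constant action $a_U$. For $t\in\operatorname{supp}P_U$,
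$$
V(U)\le P_U(t)\ell_t(s^i)+(1-P_U(t))\max_{t'\in U}\ell_{t'}(s^i),
$$
so $\ell_t(s^i)\to V(U)$. Every sufficiently late $s^i$ satisfies (2). ∎

We fix one pair $(a_U,P_U)$ for each $U$.

### A.2 Two Chains of Pattern Sets

Let $k=\lfloor J/4\rfloor$, let $U_0$ be the set of patterns with at most $k$ zeros, and let $V=V(U_0)$.

**Lemma 11.** *There are nonempty $B\subseteq A\subseteq U_0$ such that $V(A)-V(B)\le V/k$ and $a_A$ has regret at least $1/4$ under $P_B$.*

**Proof.** Under any law on $U_0$, the average expert utility is at least $3/4$, and hence so is the largest. For $i=0,\dots,k-1$, define $U_{i+1}$ as follows. If $a_{U_i}$ defers to expert $j$, put $U_{i+1}=\{t\in U_i:t_j=0\}$. If $a_{U_i}$ predicts a class, put $U_{i+1}=U_i$.

At most $k$ coordinates are forced to zero, so every $U_i$ is nonempty. Under $P_{U_{i+1}}$, the action $a_{U_i}$ has utility at most $1/2$, and thus regret at least $1/4$. The $k$ differences $V(U_i)-V(U_{i+1})$ sum to at most $V$. Take a pair with the smallest difference. ∎

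**Lemma 12.** *There are nonempty $D\subseteq C\subseteq U_0$ such that $V(C)-V(D)\ge V/b$ and $P_C(D)\ge1/2$.*

**Proof.** Let $C_0=\operatorname{supp}P_{U_0}$. Then $|C_0|\le2^b$, and
$$V\ge V(C_0)\ge\inf_s\mathbb E_{P_{U_0}}\ell_T(s)=V.$$
Given $C_i$, let $C_{i+1}$ consist of the $\lceil|C_i|/2\rceil$ elements of $C_i$ with the largest $P_{C_i}$-mass. Then $P_{C_i}(C_{i+1})\ge1/2$. The set $C_b$ is a singleton, so $V(C_b)=0$. The $b$ differences $V(C_i)-V(C_{i+1})$ therefore sum to $V$. Take a pair with the largest difference. ∎

### A.3 Proof of Theorem 5

Suppose first that $V=0$. Use a single input with law $P_B$, and the class containing only the constant map $s_A$. Its surrogate excess is at most $\xi$ by (2), and its regret is at least $1/4$. This proves the bound and shows that the surrogate is not calibrated. From now on, assume $V>0$.

**The distribution.** Put
$$
\kappa=\frac kb,\qquad h=\min\{n,\lfloor\log_2N\rfloor\},\qquad w=\min\Big\{\frac1{2h},\frac{\kappa}{4n}\Big\}.
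$$
Take $h$ disjoint pairs of inputs $(x_i,x'_i)$. The input $x_i$ has mass $w$ and conditional law $P_B$. The input $x'_i$ has mass $1/(2n)$ and conditional law $P_C$. These masses sum to at most one. Put the remainder on an input $x_0$ with law $P_B$. The distribution is $(d+1)$-pattern and does not depend on $\xi$.

**The class.** Decreasing $\xi$ if necessary, assume $(\kappa+2)\xi<V/(2b)$. Every member of $\mathcal F$ equals $s_B$ outside the pairs. Independently on each pair, it takes one of two values:
$$
(f(x_i),f(x'_i))=(s_B,s_C)\quad\text{(good)},\qquad
(f(x_i),f(x'_i))=(s_A,s_D)\quad\text{(bad)}.
$$
Thus $|\mathcal F|\le2^h\le N$, and the everywhere-good map has surrogate excess at most $\xi$. Its actions $a_B$ and $a_C$ do not depend on $\xi$, so they are Bayes-optimal if the surrogate is calibrated. The bad option has regret at least $1/4$ at $x_i$.

**The empirical comparison.** The empirical loss separates over the pairs. Fix a pair and consider four events, each conditional on the preceding ones.

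1. The sample contains $x'_i$ exactly once. This has probability $\frac12(1-\frac1{2n})^{n-1}\ge\frac14$.
2. The sample contains $x_i$ at most $\kappa/2$ times. The conditional mean of this count is $(n-1)w/(1-\frac1{2n})\le nw\le\kappa/4$. By Markov's inequality, the event has probability at least $1/2$.
3. The pattern observed at $x'_i$ lies in $D$. This has probability at least $1/2$.
4. The terms $(-1)^yo_t$ in (1) contribute a nonpositive amount to the bad option's summed loss minus the good option's. Given all inputs and patterns, the labels are independent and uniform, so this contribution is symmetric about zero. The event has probability at least $1/2$.

All four hold with probability at least $1/32$. By (2) and Lemma 11, every pattern $t$ observed at $x_i$ satisfies
$$\ell_t(s_A)-\ell_t(s_B)\le V/k+2\xi.$$
By (2) and Lemma 12, the pattern $t\in D\cap\operatorname{supp}P_C$ observed at $x'_i$ satisfies
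$$\ell_t(s_D)-\ell_t(s_C)\le-V/b+2\xi.$$
On the four events, the difference of the summed losses is therefore at most
$$
\frac\kappa2\Big(\frac Vk+2\xi\Big)-\frac Vb+2\xi=-\frac V{2b}+(\kappa+2)\xi<0 .
$$
Every empirical minimizer then takes the bad option on this pair. Summing over the pairs and using $k\ge J/7$,
$$
\Pr\Big(\rho_{\hat f}(X)\ge\frac14\Big)\ge\frac{hw}{32}\ge\frac1{896}\min\Big\{1,\frac{Jh}{bn}\Big\}.
$$
If $h=n$, the last minimum equals one, because $b\le J$. Otherwise $h=\lfloor\log_2N\rfloor$. The theorem follows in both cases. ∎

### A.4 Additive and Nonconvex Losses

**Proof of Corollary 6.** Lemmas 10 and 11 hold for every $d$. For an additive loss, the conditional risk under $P$ depends only on $\mathbb E_PT$. By Carathéodory's theorem, we may replace $P_B$ by a law with the same mean on at most $J+1$ of its atoms. This preserves the utilities, the conditional excesses and (2).

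We next replace Lemma 12. The uniform laws on the sets $\{t,\mathbf 1-t\}$ all have the same mean, and hence the same conditional risk. Take a minimizing sequence for this risk. Each term $s$ satisfies $\ell_t(s)\ge V$ for some $t\in U_0$. Pass to a subsequence on which this $t$ and the decoded action are constant.

Use the uniform law on $\{t,\mathbf 1-t\}$ in place of $P_C$, a late term of the subsequence as $s_C$, and $D=\{t\}$. Then $D$ has probability $1/2$ and $\ell_t(s_D)-\ell_t(s_C)\le-V+\xi$. The proof in Appendix A.3 now applies with $b=1$. ∎

**Losses without spurious stationary points.** The proof of Theorem 5 uses convexity of the loss only to construct $P_U$. Suppose instead that $S$ is compact and convex and that the loss is continuously differentiable in $s$. Suppose also that, for every conditional risk $L$, each $s$ with $\langle\nabla L(s),s'-s\rangle\ge0$ for all $s'\in S$ minimizes $L$.

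Let $s$ minimize $\max_{t\in U}\ell_t$. By first-order optimality, some convex combination $v$ of the gradients $\nabla\ell_t(s)$ with $t\in U$ and $\ell_t(s)=V(U)$ satisfies $\langle v,s'-s\rangle\ge0$ on $S$. By Carathéodory's theorem, $d+1$ of these gradients suffice to represent $v$. Let $P_U$ be their weights. Then $s$ is stationary, and hence optimal, under $P_U$, with value $V(U)$. Theorem 5 therefore holds for these losses as well.

### A.5 Worked Example: One Logistic Parameter

Take the decoupled surrogate with any $\lambda>0$, uniform binary labels, and the class head fixed at its true value. Let $\sigma$ be the sigmoid and $\theta\in[-2,2]$. There are two inputs.

- At $x'$, of mass $1/n$, all experts are copies with accuracy $1/2$. Each has logit $\theta$.
- At $x$, experts $2,\dots,J$ are copies with accuracy $\sigma(1)$ and logit $1$. Expert 1 is correct exactly when they are wrong, and has logit $2\theta-1$.

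The model is exactly right at $\theta=0$. With probability at least $1/(2e)$, the sample contains $x'$ once and the experts are correct there. For every $\theta\le1$, the derivative of the summed loss is then at most
$$\frac\lambda J\big[2(n-1)\sigma(1)-J\sigma(-1)\big].$$
This is negative when $2\le n\le J/6$. Hence $\hat\theta>1$, and $x$ is routed to expert 1, with regret $\sigma(1)-\sigma(-1)>0.46$. The loss has counted one coin flip $J$ times.

## Appendix B. The Upper Bounds

### B.1 Weighted Log Losses

Consider a loss $-\sum_g\lambda_g\log p_g(s)[\pi_g]$ with positive weights of total $\Lambda$. Each $\pi_g$ is a statistic of $(Y,T)$, and each head $p_g(s)$ is a positive probability vector. Let $P_g$ be the law of $\pi_g$ given $X=x$.

Assume that, at almost every $x$, the heads can jointly approach these laws. The conditional surrogate excess is then $\sum_g\lambda_g\mathrm{KL}(P_g\|p_g)$. Define
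$$
\delta_f(x)^2=\sum_g\lambda_g\|P_g-p_g(f(x))\|_1^2 .
$$
By Pinsker's inequality,
$$
\mathbb E\,\delta_f(X)^2\le2\Delta_\Phi(f).\tag{3}
$$

**Lemma 13.** *If $|\mathcal F|\le N$, then*
$$\mathbb E\,\delta_{\hat f}(X)^2\le\frac{8\Lambda\log N}{n}+4\min_{f\in\mathcal F}\Delta_\Phi(f).$$

**Proof.** With the heads evaluated at $f(X)$, put
$$
Z_f=\sum_g\frac{\lambda_g}\Lambda\log\frac{P_g[\pi_g]}{p_g[\pi_g]},\qquad
H(f)=\mathbb E\sum_g\frac{\lambda_g}\Lambda\Big(1-\sum_v\sqrt{P_g[v]\,p_g[v]}\Big).
$$
Convexity of the exponential gives $\mathbb Ee^{-Z_f/2}\le1-H(f)\le e^{-H(f)}$, whatever the dependence among the $\pi_g$. Let $Z_{f,i}$ be the value of $Z_f$ on observation $i$. Then
$$
\mathbb E\sum_{f\in\mathcal F}\exp\Big(nH(f)-\frac12\sum_iZ_{f,i}\Big)\le N.
$$
Keep only the term $f=\hat f$ and apply Jensen's inequality. Since $\hat f$ minimizes $\sum_iZ_{f,i}$, every $f\in\mathcal F$ satisfies
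$$
n\,\mathbb EH(\hat f)\le\log N+\frac12\,\mathbb E\sum_iZ_{f,i}=\log N+\frac{n\Delta_\Phi(f)}{2\Lambda}.
$$
Finally, Cauchy–Schwarz gives $\|P-p\|_1^2\le8\big(1-\sum_v\sqrt{P[v]p[v]}\big)$. Hence $\mathbb E\delta_{\hat f}(X)^2\le8\Lambda\,\mathbb EH(\hat f)$. ∎

### B.2 Proof of Proposition 7

Both losses are sums of log-sum-exp and linear functions of the outputs, so they are convex. All weights equal one. The probability of an event under a head is wrong by at most half of that head's $\ell_1$ error. Hence $\rho_f\le\delta_f$.

**(a)** The softmax heads can jointly approach any laws. Calibration follows from (3), applied to a single input. The rate is Lemma 13 with $\Lambda=1+\lceil J/\beta\rceil$.

**(b)** Let $P$ have at most $r$ atoms. Since $z$ is injective, some polynomial $G$ of degree less than $r$ satisfies $G(z(t))=\log P(t)$ on $\operatorname{supp}P$. The polynomial
$$
G(\zeta)-a\prod_{t\in\operatorname{supp}P}(\zeta-z(t))^2
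$$
has degree at most $2r$. Take $u=0$, and take its nonconstant coefficients as $v$. As $a\to\infty$, we have $Q_{u,v}\to P$. Lemma 13 therefore applies to $r$-pattern distributions, with $\Lambda=2$.

For calibration, let $P$ be arbitrary. The derivative of $-\mathbb E_P\log Q_{u,v}(T)$ in $u_j$ is $\mathbb E_QT_j-\alpha_j$. The second derivative is $\operatorname{Var}_Q(T_j)\le1/4$. A step in this one coordinate thus lowers the risk by at least $2(\mathbb E_QT_j-\alpha_j)^2$. If the conditional excess is $\varepsilon$, every expert utility is therefore estimated within $\sqrt{\varepsilon/2}$. Pinsker's inequality gives the same accuracy for the classes, so the regret is at most $\sqrt{2\varepsilon}$. ∎

### B.3 Proof of Theorem 4

**The case $d<r$.** The lower bound follows from Theorem 5 and $\mathbb E\rho^2\ge\frac1{16}\Pr(\rho\ge\frac14)$. For the upper bound, take $\beta=\lfloor\log_2(d/(2J))\rfloor$. Since $J^2\le d<2^J$,
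$$
J\ge\beta\ge\max\{1,\tfrac12\log_2d-2\}\ge\tfrac16\log_2d .
$$
The block surrogate has at most $J+J2^\beta\le d$ outputs, and $1+\lceil J/\beta\rceil\le18J/\log_2d$. Apply Proposition 7(a) and $\rho\le1$.

**The case $d\ge2r+J+K$.** The upper bound is Proposition 7(b). For the lower bound, fix $s_0\in S$ and an expert $j$ that $\psi(s_0)$ does not select. At every input, let expert $j$ alone be correct, with labels as in Appendix A.1. Then $\psi(s_0)$ has regret at least $1/2$.

Take $h=\min\{n,\lfloor\log_2N\rfloor\}$ inputs of mass $1/(2n)$. Let the class choose independently at each of them between $s_0$ and a $\xi$-optimal score, and use the latter elsewhere. Each of these inputs is unobserved with probability at least $1/2$, and an empirical minimizer may then choose $s_0$ there. Hence $\mathfrak R_{n,N,r}\ge h/(16n)$. ∎

## Appendix C. The Checksum Surrogate

### C.1 Two Properties of the Checksums

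**Lemma 14.** *If a signed measure $\nu$ on patterns is nonnegative outside a set $A$ with $|A|\le r$, then $\frac1q\sum_g\|\nu_g\|_1\ge\frac34\|\nu\|_1$.*

**Proof.** Call $t$ *clean for $g$* if no element of $A\setminus\{t\}$ has the same checksum $\pi_g$ as $t$. Each $t$ fails to be clean for at most $rJ<q/8$ values of $g$. Two distinct clean patterns with the same checksum both lie outside $A$, so their masses cannot cancel. Hence
$$
\|\nu_g\|_1\ge\sum_{t\text{ clean}}|\nu(t)|-\sum_{t\text{ not clean}}|\nu(t)|.
$$
Averaging over $g$ gives the factor $\frac78-\frac18$. ∎

**Lemma 15.** *If $P^0$ is a nonnegative measure with at most $r$ atoms, then $\|\hat P-P^0\|_1\le16\operatorname{dist}(c,P^0)$.*

**Proof.** The truncation $v'$ of $v$ is a best $\ell_1$ approximation to $v$ with at most $r$ nonzero entries. So for any $v^0$ with at most $r$ nonzero entries,
$$
\|v'-v^0\|_1\le\|v'-v\|_1+\|v-v^0\|_1\le2\|v-v^0\|_1.\tag{4}
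$$
Put $\varepsilon_0=\operatorname{dist}(c,P^0)$. By (4), $\operatorname{dist}(c',P^0)\le2\varepsilon_0$.

Let $A=\operatorname{supp}P^0\cup\operatorname{supp}\hat P$, so that $|A|\le2r$, and define cleanness with respect to this set. Fix $t\in A$. It fails to be clean for at most $2rJ<q/4$ values of $g$, and when it is clean, $P^0_g(\pi_g(t))=P^0(t)$. Since $\mu(t)$ is a median, at least $q/2$ values of $g$ satisfy
$$|c'_g(\pi_g(t))-P^0(t)|\ge|\mu(t)-P^0(t)|.$$
For at least $q/4$ of these, $t$ is clean. Thus
$$
|\mu(t)-P^0(t)|\le\frac4q\sum_{g:\ t\text{ clean}}\big|c'_g(\pi_g(t))-P^0_g(\pi_g(t))\big|.
$$
For each $g$, the clean elements of $A$ have distinct checksums. Summing over $t\in A$ therefore gives $\|\mu\mathbf 1_A-P^0\|_1\le8\varepsilon_0$. Since $\hat P$ is also a truncation of $\mu\mathbf 1_A$, a second use of (4) completes the proof. ∎

### C.2 Proof of Theorem 9

The loss has the form of Appendix B.1 with $\Lambda=3$, and its heads can jointly approach any conditional laws. Fix $x$, and let $P$ be the conditional law of $T$. Write $\delta=\delta_f(x)$, $\tau=\tau_r(x)$ and $\varepsilon=\operatorname{dist}(c,P)$. The definition of $\delta$ gives
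$$
\|p-\eta\|_\infty\le\delta/2,\qquad |u_j-\alpha_j|\le\sqrt J\,\delta/2,\qquad\varepsilon\le\delta .
$$

**Arbitrary pools.** The measure $P-\hat P$ is nonnegative outside $\operatorname{supp}\hat P$. By Lemma 14 and the triangle inequality,
$$
|\alpha_j-\hat\alpha_j|\le\|P-\hat P\|_1\le\gamma+\tfrac43\varepsilon .
$$
So $\alpha_j$ lies within $\frac43\varepsilon$ of the interval $[\hat\alpha_j-\gamma,\hat\alpha_j+\gamma]$. The projection $\tilde u_j$ either lies between $u_j$ and $\alpha_j$, or is the point of the interval nearest to $\alpha_j$. Hence $|\tilde u_j-\alpha_j|\le\max\{|u_j-\alpha_j|,\frac43\varepsilon\}$, and
$$
\rho_f(x)\le\max\{\sqrt J,\ 8/3\}\,\delta.\tag{5}
$$

**Redundant pools.** Let $P^0$ be the truncation of $P$. Then $\|P-P^0\|_1=\tau$ and $\operatorname{dist}(c,P^0)\le\varepsilon+\tau$. Lemma 15 gives $\|\hat P-P^0\|_1\le16(\varepsilon+\tau)$. Taking images does not increase $\ell_1$ norms, so $\gamma\le\frac43\cdot17(\varepsilon+\tau)$. Therefore
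$$
|\tilde u_j-\alpha_j|\le\gamma+\|\hat P-P^0\|_1+\tau\le39\varepsilon+40\tau,
$$
and
$$
\rho_f(x)\le78\,\delta+80\,\tau.\tag{6}
$$

Take expectations in (5) and (6), and use $\mathbb E\delta_f(X)\le\sqrt{2\Delta}$, which follows from (3). This proves both transfer bounds. On an $r$-pattern distribution $\tau=0$, so (6) and Lemma 13 give $\mathfrak R_{n,N,r}\le24\cdot78^2\log N/n$.

**Computation.** There are $K+J+q^2$ logits. The only remaining issue is to find the support of $\mu$ without enumerating $\{0,1\}^J$. We use the theorem of Guruswami and Sudan (1999). Given $L$ distinct points of $\mathbb F_q^2$ and an integer $a>\sqrt{(J-1)L}$, one can list all polynomials of degree at most $J-1$ passing through at least $a$ of the points, in time polynomial in $L$, $J$ and $q$.

Apply it to the at most $rq$ points $(g,v)$ with $c'_g(v)>0$. If $\mu(t)>0$, the polynomial $g\mapsto\pi_g(t)$ passes through at least $(q+1)/2>\sqrt{Jrq}$ of them. The list therefore contains every pattern in the support of $\mu$. We keep the listed polynomials with coefficients in $\{0,1\}$ and compute their medians directly. ∎

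## Appendix D. Limitations

The lower bounds concern one-stage empirical minimization over worst-case finite classes, which may depend on the loss. They bound system error rather than the error of the classifier alone, and they make no claim about a particular network architecture or about PiCCE. The exact rate in Theorem 4 is for mean squared regret. For the excess risk, it determines the sample complexity at fixed accuracy but not the dependence on the accuracy. For non-additive losses with $d$ close to $J$, a factor of order $\log J$ remains between our bounds. The window $r\le d<2r+J+K$ also remains open.

The sample upper bounds require the class to fit the additional heads, which asks more of a model than fitting $(\eta,\alpha)$. The transfer inequality in Theorem 9 makes no such assumption. We have not optimized the constants or tested the checksum surrogate experimentally.
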